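\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Is}{\mathsf{I}_{\mathrm{smooth}}}
\newcommand{\If}{\mathsf{I}_{\mathrm{filt}}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{How Much Do Observed Increments Reveal About the State?\\
Sharp Information Bounds, with an Application to Circular Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A path integrator observes noisy increments of a hidden diffusion, but never its position.
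We ask how little such observations can reveal about the position.
Consider stationary diffusions in Euclidean space with nondegenerate additive noise and square-integrable state and drift, and let $\cc=\frac12\log\det(\Id+\mathrm{SNR})$, where $\mathrm{SNR}$ is the ratio of observed process noise to sensor noise.
We prove that, whatever the drift, the full record of increments carries at least $\cc/2$ nats about the state at any one time.
Reversible Ornstein--Uhlenbeck processes attain this bound.
If the drift is continuously differentiable and the increments of all coordinates are observed, nothing else does.
For the causal filter, the infimum over models of all dimensions is exactly $\cc/4$ for reversible dynamics and zero in general.
The lower bounds follow from one finite-horizon inequality, which needs no stationarity and also holds on tori.
Finally, for a stationary diffusion on the circle with smooth drift, increments alone multiply the expected Fisher information of the exact filter, in the long run, by at least $(1+\sqrt{1+\mathrm{SNR}})/2$.
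This factor is optimal.
\end{abstract}

\section{Introduction}

A navigator with an odometer and no landmarks measures only changes of position.
If the motion is free, odometer errors add up and the position is eventually lost.
Matters are different if the motion is held in place by a known force.
The force leaves a trace in the measured displacements, and this trace says something about where they occurred.
One would expect the amount that can be learned to depend on the force, and to be negligible when the force is weak.
We show that it is not negligible: it has a lower bound that depends on the noise levels alone.

Filtering with observed state increments was studied by \citet{nusken}, who derived ensemble methods for it, and by \citet{krd}, who derived projection filters and applied them to angular path integration.
Two examples in \citep{krd} prompt our question.
In their Example~3, a heading diffuses freely on the circle, and the precision of the filter decays to zero.
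In their Example~1, the state is scalar and the drift is linear.
Solving the variance equation of that example shows that, for a stable drift, the filter removes a fraction of the prior variance that does not depend on the drift coefficient at all.
Is this an accident of the linear model, or do the increments of every confined diffusion give away a fixed amount of information about its state?

The available tools do not decide this.
The formulas of \citet{duncan} and \citet{gsv} express the information about a whole signal through estimation errors.
For the information about the current state, \citet{mwz} found a balance between supply and dissipation, which was developed further in \citep{mitter,gough}.
These are identities, and their terms involve the unknown optimal filter.
Bayesian Cram\'er--Rao bounds \citep{bz}, including their circular versions \citep{nitzan}, can be computed, but they limit how \emph{much} can be learned, and they depend on the drift.
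Exact values for linear models follow from the generalized Kalman--Bucy filter \citep{nusken,krd}.
We know of no earlier positive lower bound that is uniform over nonlinear drifts.

Our bound is a Gaussian extremal inequality in the spirit of \citet{stam}.
From \citet{vg} we borrow the strategy of integrating an estimation inequality over the signal-to-noise ratio.
The inequality that we integrate rests on a familiar fact: correlations between the past and the future of a Markov process pass through its present state.
A confined process must eventually undo each of its increments.
We charge the correlation between two increments to the state halfway between them, and this choice makes all time scales drop out.

Section~\ref{sec:setting} describes the model.
In Section~\ref{sec:bound} we prove the general inequality, determine the optimal constants for smoothing and filtering, and treat the case of equality.
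In Section~\ref{sec:circle} we turn to the circle, where we obtain a sharp causal bound on Fisher information without assuming reversibility.

\section{Increment observations and their information content}
\label{sec:setting}

We use the model of \citep{nusken,krd},
\begin{align}
dX_t&=f(X_t,t)\,dt+\Sigma_x^{1/2}\,dW_t, \label{eq:X}\\
dU_t&=C\,dX_t+\Sigma_u^{1/2}\,dV_t,\qquad U_0=0. \label{eq:U}
\end{align}
The state lies in $\R^N$ or in the torus $(\R/2\pi\mathbb Z)^N$.
On the torus, $X_t-X_r$ denotes the unwrapped increment.
The following are standing assumptions.
The matrices $\Sigma_x$ and $\Sigma_u$ are positive definite, and $C\in\R^{M\times N}$ is arbitrary.
The solution $X$ is a Markov process, and $\E|f(X_t,t)|^2$ is locally integrable in $t$.
The Brownian motion $V$ is independent of $(X,W)$.

We write $\MI$ for mutual information in nats, $\|Z\|^2=\E|Z|^2$, and $U_{r:t}$ for the collection of increments of $U$ within $[r,t]$.
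The covariance rate of $U$ over short times is $\tilde\Sigma_u=C\Sigma_xC^\top+\Sigma_u$, and our unit of information will be
\begin{equation}
\cc=\frac12\log\frac{\det\tilde\Sigma_u}{\det\Sigma_u}.
\end{equation}

We call the model \emph{stationary} if $f$ does not depend on time and $X$ is stationary.
In that case we let $t$ range over $\R$ and define
\begin{equation}
\If=\MI(X_0;U_{-\infty:0}),\qquad \Is=\MI(X_0;U_{-\infty:\infty}).
\end{equation}
These are the expected Kullback--Leibler divergences of the filtering and smoothing posteriors from the prior.
A stationary model is \emph{confined} if its state space is $\R^N$ and $\E|X_0|^2<\infty$.
It is \emph{reversible} if $(X_{-t})$ has the same law as $(X_t)$.
Gradient systems in equilibrium are reversible, and so is every confined scalar model with continuous drift.

\begin{example}[Scalar linear drift]
\label{ex:linear}
Let $f(x)=ax$ with $a<0$, and let $C=1$, $\Sigma_x=\sigma_x^2$, $\Sigma_u=\sigma_u^2$.
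The filter variance obeys \citep{nusken,krd}
\[
\dot P=2aP+\sigma_x^2-\frac{(aP+\sigma_x^2)^2}{\sigma_x^2+\sigma_u^2}.
\]
Its positive fixed point is the prior variance $\sigma_x^2/(2|a|)$ times $2/(1+g)$, where $g=\sqrt{1+\sigma_x^2/\sigma_u^2}$.
Hence $\If=\frac12\log\frac{1+g}{2}$ for every $a<0$.
\end{example}

Here the independence of $a$ can be explained by rescaling space and time.
A nonlinear drift may have many scales, and no such argument applies to it.

\section{A bound that does not depend on the drift}
\label{sec:bound}

\subsection{A midpoint inequality for sampled increments}

Put $B=\Sigma_u^{-1/2}C$ and $Q=B\Sigma_xB^\top$.
For $s\in[0,1]$, define
\begin{equation}
dY^s_t=\sqrt s\,B\,dX_t+dV_t,\qquad \cc(s)=\tfrac12\log\det(\Id+sQ).
\end{equation}
Thus $Y^0$ is pure noise, $Y^1=\Sigma_u^{-1/2}U$, and $\cc(1)=\cc$.
On a grid $t_0<\dots<t_L$ of step $h$, let
\[
\Delta_n=h^{-1/2}B(X_{t_n}-X_{t_{n-1}}),\qquad
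y_n=h^{-1/2}(Y^s_{t_n}-Y^s_{t_{n-1}})=\sqrt s\,\Delta_n+\nu_n
\]
for $1\le n\le L$.
The $\nu_n$ are independent standard Gaussian vectors, independent of $(X,W)$.
With $\Delta=(\Delta_n)_n$ and $y=(y_n)_n$, set
\[
\MI_k(s)=\MI(X_{t_k};y),\qquad
d_n^k=\E[\Delta_n\mid y,X_{t_k}]-\E[\Delta_n\mid y],\qquad
Q_L=\cov\Big(L^{-1/2}\sum_n\Delta_n\Big).
\]
The vector $d_n^k$ is the revision of the estimate of the $n$th increment when the state at time $t_k$ is disclosed.

\begin{lemma}
\label{lem:mid}
The functions $\MI_k$ are absolutely continuous, and for almost every $s$,
\begin{equation}
4\sum_{k=1}^{L-1}\MI_k'(s)\ \ge\
\frac{d}{ds}\Big[2\,\MI(\Delta;y)-L\log\det(\Id+sQ_L)\Big]+R(s), \label{eq:mid}
\end{equation}
where $R(s)=\sum_{m<n}\|d_m^{k(m,n)}+d_n^{k(m,n)}\|^2$ and $k(m,n)=\lfloor(m+n)/2\rfloor$.
\end{lemma}

\begin{proof}
Let $\varepsilon_n=\Delta_n-\E[\Delta_n\mid y]$.
The I-MMSE formula \citep[Theorem~2]{gsv} states that, for any square-integrable input $\Delta$,
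\begin{equation}
2\frac{d}{ds}\MI(\Delta;y)=\sum_n\|\varepsilon_n\|^2. \label{eq:immse}
\end{equation}
Since $y$ depends on $X_{t_k}$ only through $\Delta$, we have $\MI_k=\MI(\Delta;y)-\MI(\Delta;y\mid X_{t_k})$.
Apply the integrated form of \eqref{eq:immse} to both terms, the second conditionally on $X_{t_k}$.
By Pythagoras' theorem, this gives
\begin{equation}
2\,\MI_k'(s)=\sum_n\|d_n^k\|^2. \label{eq:Ik}
\end{equation}

Given $X_{t_k}$, the families $(\Delta_m,y_m)_{m\le k}$ and $(\Delta_n,y_n)_{n>k}$ are independent.
For $m\le k<n$, the increments $\Delta_m$ and $\Delta_n$ are therefore independent given $(y,X_{t_k})$.
The law of total covariance yields $\E[\varepsilon_m\cdot\varepsilon_n]=\E[d_m^k\cdot d_n^k]$, that is,
\[
-2\,\E[\varepsilon_m\cdot\varepsilon_n]=\|d_m^k\|^2+\|d_n^k\|^2-\|d_m^k+d_n^k\|^2 .
\]
We sum this over all $m<n$, taking $k=k(m,n)$.
Each term $\|d_j^k\|^2$ occurs at most twice, because the other index of the pair must be $2k-j$ or $2k+1-j$.
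With \eqref{eq:Ik}, we obtain
\begin{equation}
\sum_n\|\varepsilon_n\|^2-\Big\|\sum_n\varepsilon_n\Big\|^2\le4\sum_k\MI_k'(s)-R(s). \label{eq:sum}
\end{equation}
Finally, $\sum_n\varepsilon_n$ is the error of the optimal estimate of $\sum_n\Delta_n$.
Comparison with the best affine estimate based on $\sum_ny_n$ shows that
\[
\Big\|\sum_n\varepsilon_n\Big\|^2\le L\Tr\big(Q_L(\Id+sQ_L)^{-1}\big)=L\frac{d}{ds}\log\det(\Id+sQ_L).
\]
Inserting this and \eqref{eq:immse} into \eqref{eq:sum} proves the claim.
\end{proof}

On a fine grid, the drift hardly affects the information per sample.
The following estimate is proved in Appendix~A.

\begin{lemma}
\label{lem:rate}
Let $\delta^2=L^{-1}\int_{t_0}^{t_L}\|Bf(X_t,t)\|^2dt$.
There is a constant $K$, depending only on $B$ and $\Sigma_x$, such that
$|L^{-1}\MI(\Delta;y)-\cc(s)|\le K(\delta+\delta^2)$ for all $s\in[0,1]$.
\end{lemma}

\subsection{The bound in continuous time}

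\begin{theorem}
\label{thm:main}
Under the standing assumptions, for every drift, every initial law and every $T>0$,
\begin{equation}
\frac1T\int_0^T\MI(X_t;U_{0:T})\,dt\ \ge\ \frac14\log\frac{\det(T\tilde\Sigma_u)}{\det\cov(U_T)}. \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The integrand is lower semicontinuous in $t$, hence measurable.
Take $h=T/(L+1)$ and $t_k=(k+\theta)h$, with an offset $\theta\in[0,1]$.
Integrate \eqref{eq:mid} over $s\in[0,1]$ and discard $R\ge0$.
Using $\MI_k(1)\le\MI(X_{t_k};U_{0:T})$ and Lemma~\ref{lem:rate}, we find
\[
\frac4L\sum_{k=0}^{L}\MI(X_{t_k};U_{0:T})\ge2\cc-\log\det(\Id+Q_L)-o(1)
\]
as $L\to\infty$, uniformly in $\theta$.
The increments of $X$ are continuous in mean square, so, again uniformly in $\theta$,
\[
\Id+Q_L\to\Id+T^{-1}\cov\big(B(X_T-X_0)\big)=T^{-1}\Sigma_u^{-1/2}\cov(U_T)\Sigma_u^{-1/2}.
\]
Averaging over $\theta$ turns the left-hand side into $\frac4{Lh}\int_0^T\MI(X_t;U_{0:T})\,dt$.
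Since $Lh\to T$, this proves \eqref{eq:main}.
\end{proof}

The right-hand side of \eqref{eq:main} involves only second moments of the observations.
Whenever the integrated sensor output spreads less than its short-time fluctuations predict, it must contain information about the state.

\begin{corollary}
\label{cor:stat}
Suppose that the model is stationary and that $\Sigma_\infty=\lim_{T\to\infty}T^{-1}\cov(X_T-X_0)$ exists.
Then
\begin{equation}
\Is\ge\frac14\log\frac{\det(C\Sigma_xC^\top+\Sigma_u)}{\det(C\Sigma_\infty C^\top+\Sigma_u)}. \label{eq:stat}
\end{equation}
If the model is also reversible, then for every $T>0$,
\begin{equation}
\If\ge\MI(X_T;U_{0:T})\ge\frac18\log\frac{\det(T\tilde\Sigma_u)}{\det\cov(U_T)}. \label{eq:causal}
\end{equation}
In particular, $\Is\ge\cc/2$ for every confined model, and $\If\ge\cc/4$ for every confined reversible model.
\end{corollary}

\begin{proof}
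The integrand in \eqref{eq:main} is at most $\Is$, and letting $T\to\infty$ gives \eqref{eq:stat}.
The records $U_{0:t}$ and $U_{t:T}$ are independent given $X_t$, so
\[
\MI(X_t;U_{0:T})\le\MI(X_t;U_{0:t})+\MI(X_t;U_{t:T}).
\]
For a reversible model, the last term equals $\MI(X_{T-t};U_{0:T-t})$.
By stationarity, both terms are then at most $\MI(X_T;U_{0:T})$, which gives \eqref{eq:causal}.
For a confined model, $\Sigma_\infty=0$.
\end{proof}

\subsection{The least informative models}

Neither constant in Corollary~\ref{cor:stat} can be improved, and reversibility cannot be dropped from the causal bound.

\begin{theorem}
\label{thm:sharp}
Fix $\tilde\Sigma_u\succeq\Sigma_u\succ0$, and consider all confined models, of any state dimension $N$, with these two matrices.
\begin{enumerate}
\item[(a)] The minimum of $\Is$ is $\cc/2$. Every reversible Ornstein--Uhlenbeck process attains it.
\item[(b)] The infimum of $\If$ over the reversible models is $\cc/4$.
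\item[(c)] The infimum of $\If$ over all the models is $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the upper bounds remain to be shown.

(a) After an affine change of state coordinates, a reversible Ornstein--Uhlenbeck process has $\Sigma_x=\Id$ and $f(x)=-Ax$, with $A$ symmetric and positive definite.
Its spectral density is $S(\omega)=(\omega^2+A^2)^{-1}$, and its covariance is $\Pi=(2A)^{-1}$.
With $G=(\Id+B^\top B)^{1/2}$, the error covariance of the Wiener smoother is
\begin{equation}
P=\int\big(S^{-1}+\omega^2B^\top B\big)^{-1}\frac{d\omega}{2\pi}
=\int(\omega^2G^2+A^2)^{-1}\frac{d\omega}{2\pi}
=\tfrac12G^{-1}(G^{-1}A^2G^{-1})^{-1/2}G^{-1}. \label{eq:P}
\end{equation}
Thus $\det P=\det\Pi/\det G$, and $\Is=\frac14\log\det(\Id+B^\top B)=\cc/2$.

For (b) and (c), we rotate $Y^1$ to make $Q$ diagonal and use independent models for its coordinates.
Information adds over these models, so it suffices to treat $M=1$ and $Q=q\ge0$.
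In both constructions, $f(x)=-Ax$ with $A=\mathrm{diag}(a_1,\dots,a_N)$ and $a_i=4^i$, and $\mathbf 1$ is the vector of ones.

(b) Let $\Sigma_x=\Id$ and $B=\sqrt{q/N}\,\mathbf 1^\top$.
By \eqref{eq:P} and the matrix inversion lemma,
\[
\Pi-P\preceq\int\omega^2SB^\top BS\,\frac{d\omega}{2\pi}=\frac qN\Big(\frac1{2(a_i+a_j)}\Big)_{i,j}.
\]
After multiplication by $\Pi^{-1/2}$ on both sides, the entries of the last matrix become
$\frac qN\frac{\sqrt{a_ia_j}}{a_i+a_j}\le\frac qN2^{-|i-j|}$.
Its row sums are then at most $3q/N$.
For $N>3q$, the eigenvalues $\gamma_i$ of $\Pi P^{-1}$ therefore lie in $[1,(1-3q/N)^{-1}]$.

The past and future records are independent given $X_0$, so their contributions to the posterior precision add.
By reversibility, the two contributions are equal.
The precision of the filter is thus $(P^{-1}+\Pi^{-1})/2$, and
\[
\If=\frac12\sum_i\log\frac{1+\gamma_i}2\le\frac14\sum_i\gamma_i\log\gamma_i\le\frac{\Is}{2(1-3q/N)}.
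\]
By (a), the right-hand side tends to $\cc/4$ as $N\to\infty$.

(c) Let $\Sigma_x=\Id+\mathbf 1\mathbf 1^\top$ and $B=b\,\mathbf 1^\top$ with $b^2=q/(N(N+1))$, so that $Q=q$.
The stationary covariance is $\Pi_{ij}=(1+\delta_{ij})/(a_i+a_j)$.
For $t\ge0$, write $X_t=e^{-At}X_0+\tilde X_t$, where $\tilde X$ is independent of $X_0$.
Disclosing $\tilde X$ leaves the signal $-BAe^{-At}X_0$ in unit white noise.
The information in such a signal is at most half its expected energy \citep{duncan}, whence
\[
\MI(X_0;U_{0:\infty})\le\frac{b^2}2\sum_{i,j}\frac{(1+\delta_{ij})a_ia_j}{(a_i+a_j)^2}
\le\frac{b^2N}2\Big(\frac12+\frac23\Big)\le\frac q{N+1}.
\]
The time reversal of $X$ is an Ornstein--Uhlenbeck process with the same $\Sigma_x$.
For that process, $\If\le q/(N+1)$.
\end{proof}

When the increments of all coordinates are observed, part (a) has a converse.

\begin{theorem}
\label{thm:rigid}
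Consider a confined model with continuously differentiable drift and $\operatorname{rank}C=N$.
Then $\Is=\cc/2$ if and only if $X$ is a reversible Ornstein--Uhlenbeck process.
\end{theorem}

The proof, given in Appendix~B, exploits the remainder $R$ of Lemma~\ref{lem:mid}.
In this class of models, any nonlinearity and any irreversibility make the full record strictly more informative.

\section{Circular filtering from increments alone}
\label{sec:circle}

We now consider angular path integration in the parametrization of \citep{krd},
\begin{equation}
d\varphi_t=f(\varphi_t)\,dt+\kappa_\varphi^{-1/2}dW_t,\qquad
dU_t=d\varphi_t+\kappa_u^{-1/2}dV_t. \label{eq:circle}
\end{equation}
Let $f$ be smooth, and draw $\varphi_0$ from the stationary density $p_0$, which is smooth and positive.
We measure the sharpness of the exact filtering density $p_t$ by its Fisher information $\J(p_t)=\int(p_t')^2/p_t$.
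For a von Mises density of concentration $\kappa$, this equals $\kappa F(\kappa)$, where $F=I_1/I_0$ is a ratio of Bessel functions.

A drift with nonzero integral around the circle makes \eqref{eq:circle} irreversible, so \eqref{eq:causal} does not apply to it.
Nevertheless, the factor $(1+g)/2$ of Example~\ref{ex:linear} is a lower bound for every drift.

\begin{theorem}
\label{thm:fisher}
In the stationary model \eqref{eq:circle} with smooth $f$, let $j_t=\E\J(p_t)$ and $g=\sqrt{1+\kappa_u/\kappa_\varphi}$.
Then $j_t$ is nondecreasing, and its limit satisfies
\begin{equation}
\frac{1+g}2\,j_0\ \le\ j_\infty\ \le\ \frac{j_0}2+g\,\kappa_\varphi\|f'(\varphi_0)\|. \label{eq:fisher}
\end{equation}
\end{theorem}

The upper bound is an instance of the method of \citet{bz}, and serves to show that the lower bound is sharp.
The lower bound uses an entropy balance of the type found in \citep{mwz}, adapted to correlated noise.

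\begin{proof}
Write $\sigma^2=1/\kappa_\varphi$, $\sigma_u^2=1/\kappa_u$, $\tilde\sigma^2=\sigma^2+\sigma_u^2$ and $\hat f_t=\int fp_t$.
The generalized Kushner--Stratonovich equation \citep[Lemma~2]{nusken} reads
\begin{equation}
dp_t=\mathcal L^\dagger p_t\,dt+\tilde\sigma^{-2}\big[(f-\hat f_t)p_t-\sigma^2p_t'\big](dU_t-\hat f_t\,dt),
\qquad \mathcal L^\dagger p=\tfrac{\sigma^2}2p''-(fp)'. \label{eq:kse}
\end{equation}
Its solution is smooth in the angle and positive.
Indeed, with $z=\sigma^2U_t/\tilde\sigma^2$, write the unnormalized density as $\exp(\sigma^{-2}\int_{x-z}^xf)\,\psi_t(x-z)$.
This removes the stochastic integral from the Zakai equation.
What remains is a linear parabolic equation for $\psi$, with leading coefficient $\sigma^2\sigma_u^2/(2\tilde\sigma^2)>0$ and with coefficients that are smooth in $x$ and H\"older continuous in $t$.

Integration by parts gives
\begin{equation}
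\int(\mathcal L^\dagger p)\log p=-\int f'p-\frac{\sigma^2}2\J(p). \label{eq:bruijn}
\end{equation}
For $p=p_0$, this shows that $-\E f'(\varphi_t)=\sigma^2j_0/2$.
Moreover, the density of $\varphi_{t+r}$ given $U_{r:t+r}$ has the same law as $p_t$ and is a conditional expectation of $p_{t+r}$.
Since $\J$ is convex, $j_t\le j_{t+r}$.

\emph{Upper bound.}
Let $u$ be a smooth deterministic function with $u(T)=1$.
Shift the path $\varphi$ by $\epsilon u$ while holding $U$ fixed.
Differentiating Girsanov's formula at $\epsilon=0$ gives $-(\log p_T)'(\varphi_T)=\E[\Xi\mid\varphi_T,U_{0:T}]$, where
\[
\Xi=-u(0)(\log p_0)'(\varphi_0)+\frac1\sigma\int_0^T\big(\dot u-f'(\varphi_t)u\big)\,dW_t-\frac1{\sigma_u}\int_0^T\dot u\,dV_t .
\]
Hence $j_T\le\|\Xi\|^2$.
Taking $u(t)=e^{\lambda(t-T)}$ with $\lambda>0$ and letting $T\to\infty$, we obtain
\[
\sigma^2j_\infty\le\frac{g^2\lambda}2-\E f'(\varphi_0)+\frac{\|f'(\varphi_0)\|^2}{2\lambda}.
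\]
The infimum over $\lambda$ gives the upper bound. In particular, $j_\infty<\infty$.

\emph{Lower bound.}
Let
\[
H_t=\int p_t\log p_t,\qquad v_t=\int(f-\hat f_t)^2p_t,\qquad a_t=\int(f-\hat f_t)p_t'=-\int f'p_t .
\]
It\^o's formula, \eqref{eq:kse} and \eqref{eq:bruijn} give
\begin{align*}
dH_t&=\Big[a_t-\frac{\sigma^2}2\J(p_t)+\frac{v_t-2\sigma^2a_t+\sigma^4\J(p_t)}{2\tilde\sigma^2}\Big]dt+d\mathcal M_t\\
&=\frac{v_t-\sigma_u^2\big(\sigma^2\J(p_t)-2a_t\big)}{2\tilde\sigma^2}\,dt+d\mathcal M_t,
\end{align*}
where $\mathcal M$ is the integral of $\tilde\sigma^{-2}\int(f-\hat f_t)p_t\log p_t$ against the innovation.
Because $\sup p\le1+\int|p'|\le1+\J(p)^{1/2}$, we have $\int p|\log p|\le4+\J(p)^{1/2}$.
Thus $\mathcal M$ is a martingale and $\E H_t$ is bounded.
Taking expectations and using $\E a_t=\sigma^2j_0/2$, we arrive at
\[
\lim_{T\to\infty}\frac1T\int_0^T\E v_t\,dt=\sigma^2\sigma_u^2(j_\infty-j_0).
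\]
By the Cauchy--Schwarz inequality, $(\E a_t)^2\le j_\infty\E v_t$.
Therefore $j_\infty(j_\infty-j_0)\ge(g^2-1)j_0^2/4$, that is, $(j_\infty-j_0/2)^2\ge g^2j_0^2/4$.
As $j_\infty\ge j_0$, this is the lower bound.
\end{proof}

The density $p_0$ is uniform only if $f$ is constant.
For every other smooth drift, $j_\infty>j_0$, so increments alone keep the filter permanently sharper, on average, than the stationary prior.

\begin{example}[A preferred heading]
Let $f(\varphi)=-\frac{\kappa}{2\kappa_\varphi}\sin\varphi$ with $\kappa>0$, which describes an agent that tends to turn toward a fixed direction.
Then $p_0$ is von Mises with concentration $\kappa$, and \eqref{eq:fisher} gives
\[
\frac{1+g}2\le\frac{j_\infty}{j_0}\le\frac12+\frac g{2F(\kappa)}.
\]
Since $F(\kappa)\to1$ as $\kappa\to\infty$, the factor $(1+g)/2$ is optimal for all $\kappa_\varphi$ and $\kappa_u$.

This model is reversible, and the formula of \citet{lj} gives its long-time variance rate as $\Sigma_\infty=1/(\kappa_\varphi I_0(\kappa)^2)$.
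Letting $T\to\infty$ in \eqref{eq:causal} yields
\[
\If\ge\frac18\log\frac{\kappa_\varphi+\kappa_u}{\kappa_\varphi+\kappa_u/I_0(\kappa)^2}.
\]
The bound vanishes at $\kappa=0$, which is the free diffusion of \citep[Example~3]{krd}, and tends to $\cc/4$ as $\kappa\to\infty$.
\end{example}

\section{Conclusion}

A confined diffusion cannot hide its position from an observer of its increments.
The full record reveals at least $\cc/2$ nats, and for reversible dynamics the past alone reveals at least $\cc/4$.
Both constants are optimal over models of all dimensions.
On the circle, the precision gain of the scalar Kalman--Bucy filter is the sharp lower bound on the long-run gain in expected Fisher information.

These results have limitations.
They concern the exact posterior, and a projection filter need not retain all of its information.
They bound information, and we make no corresponding claim about mean squared error.
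Finally, the constructions in Theorem~\ref{thm:sharp}(b) and (c) let the state dimension grow, and we have not determined the least value of $\If$ in a fixed dimension.
For confined reversible scalar models, Corollary~\ref{cor:stat} and Example~\ref{ex:linear} place it between $\frac14\log g$ and $\frac12\log\frac{1+g}2$.
These values agree to first order as $g\to1$, and they never differ by more than a factor of two.
We conjecture that the larger one is correct.

\section*{Appendix}

\subsection{Information per sample (Lemma~\ref{lem:rate})}

Write $\Delta_n=B\Sigma_x^{1/2}w_n+e_n$, where $w_n=h^{-1/2}(W_{t_n}-W_{t_{n-1}})$.
By the Cauchy--Schwarz inequality, the drift terms satisfy $\sum_n\|e_n\|^2\le L\delta^2$.
Let $y_n^0=y_n-\sqrt s\,e_n$.
The pair $(w_n,y_n^0)$ has a nondegenerate Gaussian density $\chi$, with marginals $\chi_1$ and $\chi_2$.
Bounding the entropy of $y$ by a cross-entropy gives
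\[
\MI(\Delta;y)\le\sum_n\Big[-\E\log\chi_2(y_n)-\frac M2\log(2\pi e)\Big].
\]
Data processing, and the same bound for the conditional entropy of $w$ given $y$, give
\[
\MI(\Delta;y)\ge\MI(w;y)\ge\sum_n\E\log\frac{\chi(w_n,y_n)}{\chi_1(w_n)\chi_2(y_n)}.
\]
In both displays, the $n$th summand is the expectation of a quadratic polynomial in $(w_n,y_n)$, whose coefficients are bounded for $s\in[0,1]$.
It equals $\cc(s)$ if $y_n$ is replaced by $y_n^0$.
It therefore differs from $\cc(s)$ by at most $K(\|e_n\|+\|e_n\|^2)$.
Averaging over $n$ proves the lemma.\hfill$\square$

\subsection{The case of equality (Theorem~\ref{thm:rigid})}

Sufficiency is Theorem~\ref{thm:sharp}(a).
For necessity, put $\MI(s)=\MI(X_0;Y^s_{-\infty:\infty})$ and suppose that $\MI(1)=\cc/2$.
By data processing, $\MI(s)$ is nondecreasing, hence finite on $[0,1]$.
Fix $\tau>0$, and let
\[
D=B(X_\tau-X_{-\tau}),\qquad Z=B(X_\tau-X_0),\qquad
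\rho(s)=\big\|\E[D\mid Y^s,X_0]-\E[D\mid Y^s]\big\|^2.
\]
A hat will denote conditional expectation given the full record $Y^s$.

\emph{Step 1: the remainder vanishes.}
Apply Lemma~\ref{lem:mid} with $h=2^{-j}\tau$ and $L=8^j$.
Call $k$ interior if $4^j\le k\le L-4^j$.
The fraction of interior indices tends to one as $j\to\infty$.
For an interior $k$, shift time so that $t_k=0$.
The samples $y$ then include all increments of $Y^s$ over the grid $h\mathbb Z\cap[-2^j\tau,2^j\tau]$.
The $\sigma$-fields of these grid increments increase to that of the full record.
Hence $\MI_k(s)\to\MI(s)$ uniformly over interior $k$.
Since $\MI_k(s)\le\MI(s)$ for every $k$, it follows that $L^{-1}\sum_k\MI_k(s)\to\MI(s)$.

In $R(s)$, keep for each interior $k$ the pairs $(k+1-i,k+i)$ with $1\le i\le2^j$.
The corresponding increments add up to $h^{-1/2}D$.
By the Cauchy--Schwarz inequality, these pairs contribute at least
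\[
\tau^{-1}\big\|\E[D\mid y,X_0]-\E[D\mid y]\big\|^2 .
\]
By martingale convergence in $L^2$, this tends to $\rho(s)/\tau$, uniformly over interior $k$.
Also, $Q_L\to0$ by confinement, and $\delta\to0$ in Lemma~\ref{lem:rate}.
Integrating \eqref{eq:mid} over $[r,1]$, dividing by $L$ and using Fatou's lemma, we obtain
\[
4\big(\MI(1)-\MI(r)\big)\ge2\big(\cc-\cc(r)\big)+\frac1\tau\int_r^1\rho(s)\,ds,\qquad0\le r\le1.
\]
Thus $\MI(r)\le\cc(r)/2$, which tends to zero with $r$.
Taking $r=0$ shows that $\rho(s)=0$ for almost every $s$.

\emph{Step 2: a third cumulant vanishes.}
Let $s>0$ satisfy $\rho(s)=0$, and let $\phi=\phi(X_0)$ be bounded.
Then $\cov(\phi,D\mid Y^s)=0$ almost surely.
Split the record into $\eta=Y^s_\tau-Y^s_0=\sqrt s\,Z+V_\tau-V_0$ and the rest $Y'$.
Here $Y'$ consists of the increments outside $[0,\tau]$ and the bridge $(Y^s_t-Y^s_0-t\eta/\tau)_{0\le t\le\tau}$.
The noise $V_\tau-V_0$ is independent of $(X,Y')$.
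The law of $X$ given $Y^s$ is therefore its law given $Y'$, reweighted by
\[
\exp\big\{\big(\sqrt s\,\eta\cdot Z-s|Z|^2/2\big)/\tau\big\}.
\]
Given $Y'$, the conditional covariance is a smooth function of $\eta$, and $\eta$ has a positive density.
So this function and its gradient vanish identically.
Taking expectations of both, we get
\begin{equation}
\E\big[(\phi-\hat\phi)(D-\hat D)\big]=0,\qquad
\E\big[(\phi-\hat\phi)(D-\hat D)(Z-\hat Z)^\top\big]=0. \label{eq:cum}
\end{equation}

\emph{Step 3: removing the observations.}
We claim that $\hat\Phi\to\E\Phi$ in $L^2$ as $s\to0$, for every square-integrable functional $\Phi$ of the path of $X$ on $[-\tau,\tau]$.
Since conditional expectation is a contraction, it suffices to prove convergence in $L^1$ for bounded $\Phi$ of mean zero.

Let $Y_{\rm in}=Y^s_{-\tau:\tau}$, and let $Y_{\rm out}$ be the remaining increments.
By the Markov property,
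\[
\MI(\Phi;Y_{\rm out}\mid Y_{\rm in})\le\MI(X_{-\tau};Y^s_{-\infty:-\tau})+\MI(X_\tau;Y^s_{\tau:\infty})\le2\,\MI(s)\to0.
\]
Pinsker's inequality thus lets us replace $\hat\Phi$ by $\E[\Phi\mid Y_{\rm in}]$.

Since $\int_{-\tau}^\tau|f(X_t)|^2dt<\infty$ almost surely, the law of $X$ on $[-\tau,\tau]$ has a density $\Lambda$ with respect to the driftless law $\mathbb P_0$ with the same initial distribution \citep[Chapter~7]{ls}.
By Bayes' formula,
\begin{equation}
\E\big|\E[\Phi\mid Y_{\rm in}]\big|=\E_0\big|\E_0[\Lambda\Phi\mid Y_{\rm in}]\big|. \label{eq:bayes}
\end{equation}
Consider $\Theta=\psi(X_{-\tau})\exp(i\int\alpha\cdot dX)$, with $\psi$ bounded and $\alpha$ a step function.
Under $\mathbb P_0$, the integral and $Y_{\rm in}$ are jointly Gaussian and independent of $X_{-\tau}$, and the conditional mean of the integral has variance $O(s)$.
Hence $\E_0[\Theta\mid Y_{\rm in}]\to\E_0\Theta$ in $L^1(\mathbb P_0)$.
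Such functionals span a dense subspace of $L^1(\mathbb P_0)$, so the same holds for $\Theta=\Lambda\Phi$.
As $\E_0[\Lambda\Phi]=0$, \eqref{eq:bayes} tends to zero, which proves the claim.

Now let $s\to0$ in \eqref{eq:cum}, along values with $\rho(s)=0$.
Since $\E D=\E Z=0$, we find $\E[\phi D]=0$ and $\E[\phi DZ^\top]=0$ for every bounded $\phi(X_0)$ of mean zero.
Thus $\E[D\mid X_0]=0$, and $\cov(D,Z\mid X_0)$ is constant.
The latter equals $\cov(Z\mid X_0)$, because $D-Z$ and $Z$ are independent given $X_0$.
As $B$ is injective, we conclude that for every $\tau>0$,
\begin{equation}
\E[X_\tau-X_{-\tau}\mid X_0]=0,\qquad\cov(X_\tau\mid X_0)\ \text{is almost surely constant}. \label{eq:two}
\end{equation}

\emph{Step 4: the drift is affine.}
Choose coordinates with $\Sigma_x=\Id$, take $W_0=0$, and let $J_f$ be the Jacobian of $f$.
Write
\[
X_\tau=X_0+\tau f(X_0)+W_\tau+\int_0^\tau\big(f(X_u)-f(X_0)\big)\,du.
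\]
As $u\to0$, $f(X_u)\to f(X_0)$ almost surely with constant $L^2$ norm, and hence in $L^2$.
The integral therefore has norm $o(\tau)$.
For bounded $\phi$ of compact support and $u\le\tau$,
\[
\E\big[\phi(X_0)\big(f(X_u)-f(X_0)\big)W_\tau^\top\big]=u\,\E[\phi(X_0)J_f(X_0)]+o(u).
\]
To see this, first replace $W_\tau$ by $W_u$.
On the event that the path stays within distance one of $X_0$ until time $u$, apply Taylor's formula with $X_u-X_0=W_u+O(u)$.
For $X_0$ in the support of $\phi$, the complementary event has probability $O(e^{-\beta/u})$ for some $\beta>0$, and it contributes $o(u)$ by H\"older's inequality.
It follows that
\[
\E\big[\phi(X_0)\cov(X_\tau\mid X_0)\big]
=\E\Big[\phi(X_0)\Big(\tau\Id+\frac{\tau^2}2\big(J_f+J_f^\top\big)(X_0)\Big)\Big]+o(\tau^2).
\]
By \eqref{eq:two}, the left-hand side vanishes whenever $\phi(X_0)$ has mean zero.
The law of $X_0$ has full support, because the noise is nondegenerate and the drift is locally bounded.
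So $E=J_f+J_f^\top$ is constant.
The distributional identity $2\partial_i\partial_jf_k=\partial_iE_{jk}+\partial_jE_{ik}-\partial_kE_{ij}$ then shows that $f$ is affine.
Hence $X$ is a stationary Ornstein--Uhlenbeck process.
By the first part of \eqref{eq:two}, its covariance function is even in time, so it is reversible.\hfill$\square$

\end{document}
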